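\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ln}{{\mathcal L}_n}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\LA}{{\mathcal L}({\mathcal A})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Convergence Rates for Iterated Linear Optimization on Elliptopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine how fast iterated linear optimization converges on an
elliptope, for every starting point and every choice of maximizers.
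We prove that only $O(\epsilon^{-2/3})$ steps can be longer than
$\epsilon$, with a constant polynomial in the dimension, and that the
exponent is optimal.  We show that each sequence either reaches a fixed
point or approaches one at an exact geometric rate, and we find all the
rates that occur at each fixed point.  Among $n$ by $n$ matrices, with
$n\ge5$ odd, the slowest rate is $1-4/(n-1)^2$.  The step bound and
geometric convergence extend to complex and block elliptopes.
\end{abstract}

\section{Introduction}

Iterated linear optimization moves from a point $x$ of a compact convex
set to a point of the set that has the largest inner product with $x$.
Felzenszwalb, Klivans and Paul \cite{FKP} proposed this process as a way
to round solutions of semidefinite programs, and used it for clustering
in \cite{clustering}.  Their convergence theorem (Theorem~1 in
\cite{FKP}) says that the limit points of the iteration are fixed points
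and form a connected set.  It gives no rate.  Their main example is the
elliptope $\Ln$, the feasible set of the max-cut relaxation.  There they
characterize the fixed points and prove that only the vertices are
attractive (see also the thesis \cite{Lee} on symmetries and fixed
points in $\Ln$).  For $n\ge4$ there is a continuum of fixed points, so
their theorem does not provide a single limit.

Two general results go further.  The iteration is a generalized power
method (\cite{JNRS}), and $O(\epsilon^{-2})$ of its steps are longer
than $\epsilon$.  It is also a proximal point method, so on a
semialgebraic set it converges with finite length by the work of Attouch
and Bolte \cite{AB}.  The resulting rate depends on an unspecified
{\L}ojasiewicz exponent and in general is only sublinear.

We replace these estimates by sharp ones on the elliptope.  No
genericity is assumed, either of the starting point or of the limit.
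Theorem~\ref{thm:converges} shows that $O(n^{12}\epsilon^{-2/3})$ steps
are longer than $\epsilon$, that the total length is polynomial in $n$,
and that convergence is always geometric.  It holds for a larger family
of domains, which includes complex elliptopes, block elliptopes and sets
of quantum channels.  The exponent $2/3$ is optimal in $\Ln$ for every
$n\ge4$, Example~\ref{ex:slow}.

We then find the exact rates in $\Ln$.  A fixed point $F$ satisfies
$F^2=DF$ for a diagonal matrix $D$ (\cite{FKP}).
Theorem~\ref{thm:rate} shows that a sequence converging to $F$ either
reaches $F$ or has the form $F+\mu^tH+o(\mu^t)$, where $H\ne0$ and
$\mu<1$ is a ratio of two diagonal entries of $D$.  By
Theorem~\ref{thm:classify} every such ratio occurs at every fixed point.
This refines the division of the fixed points into attractive and
non-attractive ones, and it leads to the worst case rate in
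Theorem~\ref{thm:worst}.

\section{Iterated Optimization}

For real or complex matrices let $X\cdot Y=\operatorname{Re}\tr(X^*Y)$
and $\|X\|^2=X\cdot X$.  Given a compact convex set $\Delta$ of
matrices, let
$$T(X)=\argmax_{Y\in\Delta}\;X\cdot Y.$$
This is a set valued map with a closed graph.  A sequence is
\emph{generated by $T$} if $X_0\in\Delta$ and $X_{t+1}\in T(X_t)$ for
all $t$.  A point $F$ is \emph{fixed} if $F\in T(F)$.  When
$X\in\Delta$ and $Y\in T(X)$ we have $X\cdot Y\ge X\cdot X$, which gives
the basic inequality of \cite{FKP},
\begin{equation}
\|Y-X\|^2\le\|Y\|^2-\|X\|^2.
\label{eqn:step}
\end{equation}

\begin{definition}
Work in the space of $n$ by $n$ real symmetric matrices, or in the space
of $n$ by $n$ Hermitian matrices.  Let $\A$ be a real linear subspace
that contains $I$ and is closed under squaring.  The \emph{elliptope of
$\A$} is
$$\LA=\{X\succcurlyeq0\,|\,A\cdot X=\tr A\;\;\forall A\in\A\}.$$
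\end{definition}

\begin{example}[Elliptopes]
When $\A$ consists of the diagonal matrices, $\LA$ is the set of
positive semidefinite matrices with unit diagonal.  This is $\Ln$ in the
real case and the complex elliptope in the Hermitian case.  When $\A$
consists of all block diagonal matrices with given block sizes, the
diagonal blocks of $X$ must be identity matrices.  This is the
relaxation used for optimization over orthogonal and unitary groups
(see, e.g., \cite{BKS}).  When $\A$ consists of the Hermitian matrices
$A\otimes I_m$ we obtain, up to scale, the Choi matrices of quantum
channels.
\end{example}

For the rest of this section $\Delta=\LA$.  Every $X\in\LA$ has trace
$n$, so $\|X\|\le n$.  If $A,B\in\A$ then $AB+BA=(A+B)^2-A^2-B^2$ is in
$\A$.  Hence $\A$ contains all real polynomials in $A$, and in
particular the spectral projections of $A$.

Since $I$ is a positive definite point of $\LA$, semidefinite
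programming duality gives the following standard optimality condition
(see \cite{VB}, and \cite{Laurent} for $\Ln$).

\begin{proposition}
\label{prop:dual}
Let $X,Y\in\LA$.  Then $Y\in T(X)$ if and only if there is $D\in\A$ with
$$D-X\succcurlyeq0\qquad\text{and}\qquad(D-X)Y=0.$$
\end{proposition}

We call $D$ a \emph{certificate}.  Since $X\cdot Y'=\tr D-(D-X)\cdot Y'$
for all $Y'\in\LA$, a certificate for one element of $T(X)$ works for
all of them.

\subsection{Short Steps}

We first show that after a short step the eigenvalues are close to
fractions with small denominators.  For a real number $x$ let $\bar x$
be a nearest fraction with denominator at most $n$.  Two distinct
fractions of this kind differ by at least $1/n^2$.  For a matrix $Y$
with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ let
$$\Phi(Y)=\sum_{a=1}^n\bar\lambda_a^2.$$
Throughout the paper we set
$$\eta_*=(12n^3)^{-3/2},\qquad q=\left(\frac{8n^3}{8n^3+1}\right)^{1/2}.$$

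\begin{lemma}
\label{lem:short}
Let $X\in\LA$, $Y\in T(X)$ and $\eta=\|Y-X\|\le\eta_*$.  Then,
\begin{itemize}
\item[(a)] Every eigenvalue $\lambda$ of $Y$ satisfies
$|\lambda-\bar\lambda|\le3n\eta^{2/3}\le1/(4n^2)$.
\item[(b)] $-8n^3\eta^2\le\|Y\|^2-\Phi(Y)\le17n^3\eta^{4/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
The argument only uses $\|Y-X\|\le\eta\le\eta_*$, so the case $\eta=0$
follows by taking a limit.  Assume $\eta>0$ and let $\sigma=\eta^{2/3}$.

Let $D=\sum_id_i\Pi_i$ be the spectral decomposition of a certificate.
Let $\lambda_1,\ldots,\lambda_r$ be the nonzero eigenvalues of $Y$, with
orthonormal eigenvectors $u_1,\ldots,u_r$.  Define weights
$\pi_{i,a}=\lambda_a\|\Pi_iu_a\|^2$.  Since $\Pi_i\in\A$,
\begin{equation}
\sum_i\pi_{i,a}=\lambda_a,\qquad\sum_a\pi_{i,a}=\Pi_i\cdot Y=\tr\Pi_i.
\label{eqn:margins}
\end{equation}
Since $Du_a=Xu_a$ and $\lambda_a\le n$,
\begin{equation}
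\sum_{i,a}\pi_{i,a}(d_i-\lambda_a)^2
=\sum_a\lambda_a\|(X-Y)u_a\|^2\le n\eta^2.
\label{eqn:cost}
\end{equation}

Sort the numbers $d_i$ and $\lambda_1,\ldots,\lambda_r$ into one list,
and cut the list at every gap larger than $\sigma$.  Each of the
resulting groups has diameter at most $2n\sigma$.  By (\ref{eqn:cost}),
the pairs $(i,a)$ with $d_i$ and $\lambda_a$ in different groups have
total weight at most $n\eta^2/\sigma^2=n\sigma$.

Suppose group $k$ contains $r_k$ of the $\lambda_a$, with sum $s_k$.
Let $n_k$ be the sum of the positive integers $\tr\Pi_i$ over the $d_i$
in the group.  Then (\ref{eqn:margins}) gives $|s_k-n_k|\le n\sigma<1$.
This forces $r_k\ge1$, since otherwise $s_k=0$ and $n_k\ge1$.  Every
member $x$ of the group is within $2n\sigma$ of $s_k/r_k$, and so within
$3n\sigma\le1/(4n^2)$ of $n_k/r_k$.  Therefore $\bar x=n_k/r_k$.  This
proves (a), which is trivial for zero eigenvalues.

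For (b) observe that
$$\Phi(Y)=\sum_kn_k\,\frac{n_k}{r_k}=\sum_{i,a}\pi_{i,a}\bar d_i,
\qquad
\sum_a\lambda_a\bar\lambda_a=\sum_{i,a}\pi_{i,a}\bar\lambda_a.$$
It follows that
$$\|Y\|^2-\Phi(Y)=\sum_a(\lambda_a-\bar\lambda_a)^2
+2\sum_{i,a}\pi_{i,a}(\bar\lambda_a-\bar d_i).$$
By (a) the first term lies between $0$ and $9n^3\eta^{4/3}$.  If
$\delta=|\bar\lambda_a-\bar d_i|$ is not zero then $\delta\ge1/n^2$ and
$|\lambda_a-d_i|\ge\delta-1/(2n^2)\ge\delta/2$.  So in all cases
$\delta\le n^2\delta^2\le4n^2(\lambda_a-d_i)^2$.  By (\ref{eqn:cost})
the second term has absolute value at most $8n^3\eta^2$, and (b)
follows.
\end{proof}

On $\Ln$ the function $\|Y\|^2$ is the frame potential of \cite{BF}.
Cutting the spectrum at a gap and exploiting integrality are ideas used
by Casazza, Fickus and Mixon \cite{CFM} to analyze descent of this
potential near a tight frame.  The exponent in the upper bound of (b)
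also appears in gradient inequalities for moment maps of torus actions
(\cite{Neeman,Fisher}).  What matters here is that the two sides of (b)
have different exponents.  The upper bound controls the time spent
leaving a fixed point, and the lower bound controls the approach to one.

\subsection{Convergence}

For a fixed point $F$ let
$$g(X)=\|F\|^2-\|X\|^2,\qquad
\B=\{X\in\LA\,|\,\|X-F\|\le\eta_*/2\}.$$

\begin{proposition}
\label{prop:local}
Let $F$ be a fixed point.
\begin{itemize}
\item[(a)] If $X,Y\in\B$ and $Y\in T(X)$ then $g(Y)\le q^2g(X)$.
\item[(b)] If $X_s,\ldots,X_t$ are consecutive iterates in $\B$ and
$g(X_t)\ge0$, then for $s\le j\le t$,
$$\|X_j-X_t\|\le\frac{q^{j-s}}{1-q}\sqrt{g(X_s)}.$$
\end{itemize}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:short}(a), applied to the step from $F$ to $F$, shows
that the eigenvalues of $F$ are fractions with denominator at most $n$.
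By Weyl's inequality the ordered eigenvalues of $Y$ differ from them by
at most $\eta_*/2<1/(2n^2)$.  So $\Phi(Y)=\|F\|^2$.  Now
Lemma~\ref{lem:short}(b) and (\ref{eqn:step}) give
$$g(Y)\le8n^3\|Y-X\|^2\le8n^3(g(X)-g(Y)),$$
which is (a).  In (b) the values $g(X_i)$ are non-increasing, so all are
non-negative.  By (\ref{eqn:step}) and (a),
$\|X_{i+1}-X_i\|\le\sqrt{g(X_i)}\le q^{i-s}\sqrt{g(X_s)}$.  Summing over
$j\le i<t$ gives the bound.
\end{proof}

We can now prove the first main result.

\begin{theorem}
\label{thm:converges}
There is an absolute constant $C$ such that every sequence $\{X_t\}$
generated by $T$ in $\LA$ has the following properties.
\begin{itemize}
\item[(a)] For $0<\epsilon\le1$, at most $Cn^{12}\epsilon^{-2/3}$
indices $t$ satisfy $\|X_{t+1}-X_t\|>\epsilon$.
\item[(b)] $\sum_t\|X_{t+1}-X_t\|\le Cn^{10}$.
\item[(c)] The sequence converges to a fixed point $F$, and
$q^{-t}\|X_t-F\|$ is bounded.
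\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta_t=\|X_{t+1}-X_t\|$.  By (\ref{eqn:step}) we have
$\sum_t\eta_t^2\le n^2$.  Call step $t$ \emph{short} if
$\eta_t\le\eta_*$ and \emph{long} otherwise.  There are at most
$n^2/\eta_*^2=O(n^{11})$ long steps, and their total length is at most
$n^2/\eta_*=O(n^{13/2})$.

The \emph{type} of a short step $t$ is the list
$(\bar\lambda_1,\ldots,\bar\lambda_n)$ obtained from the ordered
eigenvalues of $X_{t+1}$.  Suppose $s<t$ are short steps of different
types, with only long steps between them.  By Lemma~\ref{lem:short}(a),
some ordered eigenvalue changes by at least $1/(2n^2)$ from $X_{s+1}$ to
$X_{t+1}$.  Weyl's inequality gives
$\eta_{s+1}+\cdots+\eta_t\ge1/(2n^2)$.  As $\eta_t\le\eta_*\le1/(4n^2)$,
the long steps between $s$ and $t$ have total length at least
$1/(4n^2)$.  They contribute at least $\eta_*/(4n^2)$ to the sum of the
squared lengths.  So the number of types that occur is at most
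$$K=1+4n^4/\eta_*=O(n^{17/2}).$$

Fix a type and a scale $h=2^{-j}\eta_*$ with $j\ge0$.  Consider the
steps of this type with $h/2<\eta_t\le h$.  They share the value of
$\Phi(X_{t+1})$, so by Lemma~\ref{lem:short}(b) the numbers
$\|X_{t+1}\|^2$ lie in an interval of length $25n^3h^{4/3}$.  By
(\ref{eqn:step}) any two of these numbers differ by more than $h^2/4$.
The number of such steps is therefore at most
$$1+100n^3h^{-2/3}\le101n^3h^{-2/3}.$$
Summing over the types and the scales $h>\epsilon$, we find
$O(Kn^3\epsilon^{-2/3})$ short steps longer than $\epsilon$.  This
proves (a).  Multiplying each count by $h$ and summing over all scales,
we find that the short steps have total length
$O(Kn^3\eta_*^{1/3})=O(n^{10})$.  This proves (b).

By (b) the sequence has a limit $F$, which is fixed because the graph of
$T$ is closed.  The norms are non-decreasing, so $g(X_t)\ge0$ for all
$t$.  For large $s$ the iterates from $X_s$ on lie in $\B$.  Letting
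$t\to\infty$ in Proposition~\ref{prop:local}(b) gives
\begin{equation}
\|X_j-F\|\le\frac{q^{j-s}}{1-q}\sqrt{g(X_s)}\qquad(j\ge s),
\label{eqn:tail}
\end{equation}
which proves (c).
\end{proof}

In particular, if the iteration is stopped at the first step of length
at most $\epsilon$, it solves $O(n^{12}\epsilon^{-2/3})$ semidefinite
programs, whatever the starting point.

\section{Elliptope}

From now on $\Delta=\Ln$.  We first attach a list of rational numbers to
each fixed point.  Theorem~\ref{thm:rate} shows that every rate of
convergence is a ratio of two of these numbers.  We then run the
iteration backwards to show that every ratio occurs, and we end with
examples in ${\mathcal L}_3$ and ${\mathcal L}_4$.

\subsection{Fixed points in $\Ln$}

In $\Ln$ a certificate is a diagonal matrix.  Since $DY=XY$ and $Y$ has
unit diagonal, $D$ is the diagonal part of $XY$.

Let $F$ be a fixed point with certificate $D$, so that $F^2=DF$ and
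$D_{i,i}=\sum_j(F_{i,j})^2\ge1$.

\begin{definition}
The \emph{levels} of $F$ are the distinct diagonal entries
$\gamma_1>\cdots>\gamma_m$ of $D$.
\end{definition}

The following block structure is known from \cite{FKP}, and from
\cite{BF} in the language of frames.  Let $J_k$ be the set of indices
with $D_{i,i}=\gamma_k$, let $n_k=|J_k|$, and let $E_k$ be the
projection onto the coordinates in $J_k$.  Transposing $F^2=DF$ shows
that $F$ commutes with $D$, and hence with each $E_k$.  Thus
$P_k=E_kF/\gamma_k$ is an orthogonal projection.  Let $r_k$ be its rank
and let $Q_k=E_k-P_k$.  Taking traces gives $\gamma_kr_k=n_k$, so
\begin{equation}
F=\sum_k\gamma_kP_k,\qquad D-F=\sum_k\gamma_kQ_k,\qquad
\gamma_k=\frac{n_k}{r_k},\qquad\|F\|^2=\sum_k\frac{n_k^2}{r_k}.
\label{eqn:blocks}
\end{equation}
We write $r=\sum_kr_k=\rank F$, $P=\sum_kP_k$ and $Q=I-P$.  For a matrix
$Y$ let
$$\off(Y)=\sum_{k\ne l}E_kYE_l$$
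be the part of $Y$ that joins different levels.  The next lemma says
that a nearby matrix of rank $r$ can have a smaller norm than $F$ only
because of this part.

\begin{lemma}
\label{lem:off}
If $Y\in\Ln$ has rank $r$ and $\|Y-F\|\le1/2$ then
$g(Y)\le4n\|\off(Y)\|^2$.
\end{lemma}

\begin{proof}
Write $Y=VV^\top$ with $V\in\reals^{n\times r}$.  Let $S_k=V^\top E_kV$
and $S_k'=V^\top(I-E_k)V$.  Then
$$\tr S_k=n_k,\qquad\|S_k\|=\|E_kYE_k\|,\qquad
\sum_kS_k\cdot S_k'=\|\off(Y)\|^2.$$
The nonzero eigenvalues of $S_k'$ are those of $(I-E_k)Y(I-E_k)$.  This
matrix is within $1/2$ of $\sum_{l\ne k}\gamma_lP_l$, so at least
$r-r_k$ of its eigenvalues are $1/2$ or larger.  Hence
$S_k'\succcurlyeq\frac12\Pi_k$ for an orthogonal projection $\Pi_k$ of
rank $r-r_k$ in $\reals^r$.

Let $\tau_k=S_k\cdot\Pi_k$, so that $0\le\tau_k\le2S_k\cdot S_k'$.  The
Cauchy--Schwarz inequality for $S_k$ and $I-\Pi_k$ gives
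$$\|S_k\|^2\ge\frac{(n_k-\tau_k)^2}{r_k}\ge\frac{n_k^2}{r_k}-2n\tau_k.$$
Summing over $k$ we obtain
$\|Y\|^2\ge\sum_k\|S_k\|^2\ge\|F\|^2-4n\|\off(Y)\|^2$.
\end{proof}

\subsection{Iteration near a fixed point}

The map $T$ can be set valued arbitrarily close to $F$, so we cannot
differentiate it.  Instead we linearize the certificate equation along a
given sequence.  We use a classical fact about perturbed linear
recurrences (see, e.g., \cite{Coffman}), and include a proof of the
version we need.

\begin{lemma}
\label{lem:perron}
Let $\Lambda$ be a self-adjoint positive definite operator on a
Euclidean space.  Let $w_t$ be nonzero vectors with
$\|w_{t+1}-\Lambda w_t\|=O(q^t\|w_t\|)$.  Then $\mu^{-t}w_t$ has a
nonzero limit for some eigenvalue $\mu$ of $\Lambda$.
\end{lemma}

\begin{proof}
Let $u_t=w_t/\|w_t\|$ and $m_t=\|\Lambda u_t\|$.  Then
$$u_{t+1}=\Lambda u_t/m_t+O(q^t),\qquad\|w_{t+1}\|/\|w_t\|=m_t+O(q^t).$$
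A unit vector $u$ satisfies
$\|\Lambda^2u\|\ge u\cdot\Lambda^2u=\|\Lambda u\|^2$, with equality only
for eigenvectors of $\Lambda$.  Hence
$$m_{t+1}=\|\Lambda^2u_t\|/m_t+O(q^t)\ge m_t-O(q^t).$$
So $m_t$ has a limit $\mu$, we have $m_t\le\mu+O(q^t)$, and every limit
point of $\{u_t\}$ is an eigenvector with eigenvalue $\mu$.

Let $b_t$ be the norm of the component of $u_t$ in the eigenspaces with
eigenvalue less than $\mu$.  There is $\theta<1$ with
$b_{t+1}\le\theta b_t+O(q^t)$ for large $t$, so $\sum_tb_t<\infty$.
Since $m_t\ge\mu(1-b_t)$ we get $\sum_t|m_t-\mu|<\infty$.  Therefore
$\mu^{-t}\|w_t\|$ has a finite positive limit.  Finally, let $\Pi$ be
the projection onto the eigenspace of $\mu$.  The sequence
$\mu^{-t}\Pi w_t$ has increments $O(q^t)$, so it converges, while
$(I-\Pi)w_t=o(\|w_t\|)$.
\end{proof}

\begin{definition}
A sequence $\{X_t\}$ converges to $F$ \emph{with rate} $\mu\in(0,1)$ if
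$X_t=F+\mu^tH+o(\mu^t)$ for some $H\ne0$.
\end{definition}

In this case $\|X_{t+1}-F\|/\|X_t-F\|$ tends to $\mu$.

\begin{theorem}
\label{thm:rate}
Let $\{X_t\}$ be generated by $T$ in $\Ln$ and let $F$ be its limit.
Either $X_t=F$ for all large $t$, or the sequence converges with rate
$\gamma_l/\gamma_k$ for two levels $\gamma_l<\gamma_k$ of $F$.
\end{theorem}

\begin{proof}
If some $X_t$ equals $F$ then the norm cannot increase further, and by
(\ref{eqn:step}) the sequence stays at $F$.  So assume that $H_t=X_t-F$
is never zero, and let $e_t=\|H_t\|$.  Below $t$ is large, and implied
constants may depend on the sequence.

Let $D_t$ be the diagonal part of $X_tX_{t+1}$, which is the certificate
for step $t$.  The matrices $D_t-X_t$ converge to $D-F$, so they
eventually have rank at least $n-r$.  Since $(D_t-X_t)X_{t+1}=0$ we get
$\rank X_{t+1}\le r$.  The reverse inequality holds because
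$X_{t+1}\to F$.  Thus Lemma~\ref{lem:off} applies to $X_t$.  Together
with (\ref{eqn:tail}) for $s=t$ it gives
\begin{equation}
e_t+e_{t+1}=O(\|\off(H_t)\|).
\label{eqn:compare}
\end{equation}
In particular $F$ has at least two levels, $e_{t+1}=O(e_t)$, and the
diagonal matrix $\Theta_t=D_t-D$ is $O(e_t)$.

Expanding $(D_t-X_t)X_{t+1}=0$ gives
$(D-F)H_{t+1}+(\Theta_t-H_t)F=O(e_t^2)$.  By (\ref{eqn:blocks}) the
$(k,l)$ block of this equation is
\begin{equation}
\gamma_kQ_kH_{t+1}E_l+\gamma_lE_k(\Theta_t-H_t)P_l=O(e_t^2).
\label{eqn:linear}
\end{equation}
The matrix $PX_tP$ has a bounded inverse on the range of $P$.  Since
$X_t$ has rank $r$, the corresponding Schur complement is zero, and
\begin{equation}
QH_tQ=(QH_tP)(PX_tP)^{-1}(PH_tQ)=O(e_t^2).
\label{eqn:schur}
\end{equation}

First consider the blocks with $k\ne l$, where $E_k\Theta_tP_l=0$.
Multiply (\ref{eqn:linear}) on the right by $P_l$, and on the left by
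$P_k$ or by $Q_k$.  This gives
\begin{equation}
P_kH_tP_l=O(e_t^2),\qquad
Q_kH_{t+1}P_l=\frac{\gamma_l}{\gamma_k}\,Q_kH_tP_l+O(e_t^2).
\label{eqn:offblocks}
\end{equation}
Let $W_t=\sum_{k\ne l}Q_kH_tP_l$.  By (\ref{eqn:schur}) and
(\ref{eqn:offblocks}),
$$\off(H_t)=W_t+W_t^\top+O(e_t^2).$$
Now (\ref{eqn:compare}) implies $e_t=O(\|W_t\|)$, so $W_t\ne0$.  The
matrix $W_t$ lies in the orthogonal sum of the spaces
$Q_k\reals^{n\times n}P_l$ with $k\ne l$.  Let $\Lambda$ be the operator
that multiplies the $(k,l)$ summand by $\gamma_l/\gamma_k$.  Since
$e_t=O(q^t)$, equation (\ref{eqn:offblocks}) gives
$$W_{t+1}=\Lambda W_t+O(q^t\|W_t\|).$$
By Lemma~\ref{lem:perron}, $\mu^{-t}W_t\to W\ne0$ for some
$\mu=\gamma_l/\gamma_k$.  We have $\mu<1$ because $W_t\to0$.  Therefore
$e_t=O(\mu^t)$ and $\mu^{-t}\off(H_t)$ converges to $H=W+W^\top$.  This
limit is nonzero because $QHP=W$.

It remains to show that $G_t=H_t-\off(H_t)$ is $o(\mu^t)$.  Take $k=l$
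in (\ref{eqn:linear}), divide by $\gamma_k$ and sum over $k$ to obtain
$$QG_{t+1}+(\Theta_t-G_t)P=O(\mu^{2t}).$$
Up to errors $O(\mu^{2t})$, this gives $PG_tP=P\Theta_tP$ and
$Q(G_t-G_{t+1})P=Q\Theta_tP$.  Let $B_t=\sum_{s\ge t}\Theta_s=O(\mu^t)$
and $C_t=PB_tP$.  Summing the second relation from $t$ on, and using
(\ref{eqn:schur}), we have
$$PG_tP=C_t-C_{t+1}+O(\mu^{2t}),\qquad
QG_tP=QB_tP+O(\mu^{2t}),\qquad QG_tQ=O(\mu^{2t}).$$
The matrix $B_t$ is diagonal and $G_t$ has zero diagonal.  So
$B_t\cdot G_t=0$, which becomes
$$C_t\cdot(C_t-C_{t+1})+2\|QB_tP\|^2=O(\mu^{3t}).$$
The first term is at least $\frac12(\|C_t\|^2-\|C_{t+1}\|^2)$.  Summing
from $t$ on gives
$$\tfrac12\|C_t\|^2+2\|QB_tP\|^2=O(\mu^{3t}).$$
Hence $G_t=O(\mu^{3t/2})$, and $H_t=\mu^tH+o(\mu^t)$.
\end{proof}

\subsection{Backward iteration and the classification of rates}

Although $T$ is set valued, it has a single valued inverse among
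matrices of a given rank.  The numbers $1/d_i$ in the next proof are the
$\ell_1$ Lewis weights of $V$ (\cite{Lewis}), and the contraction
argument for their existence and uniqueness is due to Cohen and Peng
\cite{CP}.

\begin{lemma}
\label{lem:back}
For each $Y\in\Ln$ there is exactly one $X\in\Ln$ with $Y\in T(X)$ and
$\rank X\le\rank Y$.  This matrix, denoted $R(Y)$, has the same rank as
$Y$.
\end{lemma}

\begin{proof}
Write $Y=VV^\top$, where $V$ has independent columns and rows
$v_1^\top,\ldots,v_n^\top$.  Suppose $X$ is as in the statement, and let
its certificate $D$ have diagonal $d=(d_1,\ldots,d_n)$.  Then
$d_i\ge X_{i,i}=1$ and $XV=DV$.  The range of $X$ contains that of $DV$,
and the rank bound makes them equal.  So $X=DVMV^\top D$ for some $M$,
and $XV=DV$ determines $M$:
\begin{equation}
X=DV(V^\top DV)^{-1}V^\top D.
\label{eqn:back}
\end{equation}
This matrix has unit diagonal exactly when
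\begin{equation}
d_i=\left(v_i^\top(V^\top DV)^{-1}v_i\right)^{-1/2}\qquad(1\le i\le n).
\label{eqn:lewis}
\end{equation}
Conversely, let $d$ be a positive solution of (\ref{eqn:lewis}) and
define $X\in\Ln$ by (\ref{eqn:back}).  Then $D^{-1/2}XD^{-1/2}$ is an
orthogonal projection, so $D-X\succcurlyeq0$.  Also $XV=DV$.  Hence
$Y\in T(X)$.

The right hand side of (\ref{eqn:lewis}) is non-decreasing in $d$ and
homogeneous of degree $1/2$.  It is therefore a contraction with factor
$1/2$ for the complete metric $\max_i|\log d_i-\log d_i'|$ on positive
vectors.  So (\ref{eqn:lewis}) has exactly one positive solution.
\end{proof}

\begin{theorem}
\label{thm:classify}
Let $F$ be a fixed point in $\Ln$ and let $0<\mu<1$.  Some sequence
generated by $T$ converges to $F$ with rate $\mu$ if and only if $\mu$
is a ratio of two levels of $F$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:rate}.  For the other let
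$\mu=\gamma_l/\gamma_k$.  The submatrix of $F$ indexed by $J_k\cup J_l$
is a fixed point of a smaller elliptope.  Given a sequence for this
submatrix, append the other blocks of $F$ to every term, and the other
blocks of $D$ to every certificate.  By Proposition~\ref{prop:dual} the
result is generated by $T$ in $\Ln$.  So we may assume that $F$ has just
two levels $\gamma_1>\gamma_2$.  By Theorem~\ref{thm:rate} it is then
enough to find a sequence that converges to $F$ without reaching it.

We first find matrices of rank $r$ near $F$ with smaller norm.  Let $F$
be the Gram matrix of $v_1,\ldots,v_n\in\reals^r$ and let
$S=\sum_iv_iv_i^\top$.  The vectors indexed by $J_1$ and by $J_2$ span
orthogonal subspaces, on which $S$ acts as $\gamma_1$ and $\gamma_2$.
Since $\gamma_1>1$ we have $n_1>r_1$.  So there is a relation
$\sum_{i\in J_1}a_iv_i=0$ with $\sum_ia_i^2=1$.  Let $b$ be one of the
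vectors indexed by $J_2$.  For $i\in J_1$ replace $v_i$ by the unit
vector
$$\sqrt{1-\alpha^2a_i^2}\;v_i+\alpha a_ib.$$
This changes $S$ to
$S+\alpha^2(bb^\top-\sum_{i\in J_1}a_i^2v_iv_i^\top)+O(\alpha^3)$.  The
new Gram matrix $Y(\alpha)$ has the same norm as this matrix, so
$$g(Y(\alpha))=2(\gamma_1-\gamma_2)\alpha^2+O(\alpha^3).$$
Letting $\alpha\to0$ we obtain matrices $Y_j\in\B$ of rank $r$ with
$Y_j\to F$ and $g(Y_j)>0$.

Now iterate $R$ from $Y_j$.  By Proposition~\ref{prop:local}(a), each
step within $\B$ multiplies $g$ by at least $q^{-2}$.  So there is a
first $N_j$ with $R^{N_j}(Y_j)\notin\B$.

We claim that $N_j\to\infty$.  By uniqueness $R(F)=F$.  If matrices
$Z_j\in\Ln$ of rank $r$ converge to $F$, then any limit point $X$ of
$\{R(Z_j)\}$ has $F\in T(X)$ and $\rank X\le r$, so $X=F$.  By induction
$R^i(Y_j)\to F$ for each fixed $i$, which proves the claim.

For $0\le t\le N_j$ let $X_t^j=R^{N_j-t}(Y_j)$.  These are consecutive
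iterates of $T$ ending at $Y_j$, and all but the first lie in $\B$.
Since $g\le n^2$, Proposition~\ref{prop:local}(b) gives
$$\|X_t^j-Y_j\|\le\frac{nq^{t-1}}{1-q}\qquad(1\le t\le N_j).$$
By compactness and a diagonal argument, there is a subsequence of the
indices $j$ along which $X_t^j$ has a limit $X_t$ for every $t$.  The
sequence $\{X_t\}$ is generated by $T$, and the bound above shows that
it converges to $F$.  Its terms have rank at most $r$, and $X_0\ne F$
because $X_0^j\notin\B$.  If $X_t=F$ for some $t\ge1$ then
$X_{t-1}=R(F)=F$.  Repeating this would give $X_0=F$.  So the sequence
never reaches $F$.
\end{proof}

Thus a fixed point is the limit of a sequence that never reaches it
exactly when $D$ is not a multiple of $I$.  An irreducible fixed point
has a single level.  A sequence with an irreducible limit therefore
arrives there in finitely many steps, whether or not the limit is a
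vertex.

\begin{theorem}
\label{thm:worst}
For $n\ge5$, every sequence generated by $T$ in $\Ln$ is eventually
constant or converges with a rate
$$\mu\le1-\frac4{(n-1)^2}.$$
For odd $n$ this rate is attained.  For even $n$ the rate $1-4/(n-2)^2$
is attained.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rate}, $\mu=n_lr_k/(n_kr_l)<1$ with $n_k+n_l\le n$.
If $r_l<n_l$ then $n_k+r_l\le n-1$, and
$1-\mu\ge1/(n_kr_l)\ge4/(n-1)^2$.  If $r_l=n_l$ then $\mu=r_k/n_k$, and
$1-\mu\ge1/(n-1)\ge4/(n-1)^2$.

For $p\ge2$ the matrix
$F_p=\frac p{p-1}(I-\frac1p\mathbf{1}\mathbf{1}^\top)$ is a fixed point
in ${\mathcal L}_p$, with certificate $\frac p{p-1}I$.  For $n=2p+1$
take the block diagonal matrix with blocks $F_p$ and $F_{p+1}$.  The
ratio of its levels is $(p+1)(p-1)/p^2=1-1/p^2$, and
Theorem~\ref{thm:classify} applies.  For $n=2p+2$ append a $1$ by $1$
block.
\end{proof}

The sequences provided by Theorem~\ref{thm:classify} may depend on a
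particular choice of maximizers.  In the examples below, in
${\mathcal L}_3$ and ${\mathcal L}_4$, the maximizer is unique at each
step.

\subsection{Examples}

Let $p\in\{1,2\}$ and $0\le z<1$.  Let $V(z)$ be the matrix whose rows
are $(\sqrt{1-z^2},z)$, $(\sqrt{1-z^2},-z)$ and $p$ copies of $(0,1)$.
Let $X(z)=V(z)V(z)^\top\in{\mathcal L}_{p+2}$.

\begin{proposition}
\label{prop:family}
Let $z'=pz/(2-4z^2)$.  If $z$ and $z'$ lie in $(0,1)$ then
$T(X(z))=\{X(z')\}$.
\end{proposition}

\begin{proof}
Let $D$ be diagonal, with first two entries $2-2z^2$ and remaining
entries $p+2zz'$.  Direct multiplication shows that $D-X(z)$ annihilates
$(1,1,0,\ldots,0)$ and $(z',-z',1,\ldots,1)$.  These vectors span the
range of $V(z')$.  So $D^{-1/2}X(z)D^{-1/2}$ has rank $2$ and a double
eigenvalue $1$, which makes it an orthogonal projection.  Hence
$D-X(z)\succcurlyeq0$, and its kernel is the range of $V(z')$.

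It follows that $X(z')$ is a maximizer, and that every maximizer has the
form $V(z')MV(z')^\top$ with $M$ symmetric.  The rows of $V(z')$ lie on
three distinct lines in the plane, so the unit diagonal forces $M=I$.
\end{proof}

\begin{example}[Geometric convergence in ${\mathcal L}_3$]
Let $p=1$ and $0<z_0<1/2$.  The iterates are $X(z_t)$ with
$z_{t+1}=z_t/(2-4z_t^2)$, and $z_t$ decreases to $0$.  The limit
$$X(0)=\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix}$$
is the midpoint of an edge.  Its levels are $2$ and $1$, and the rate is
$1/2$.
\end{example}

\begin{example}[Slow escape in ${\mathcal L}_4$]
\label{ex:slow}
Let $p=2$.  If $0<z_t\le1/3$ then Proposition~\ref{prop:family} applies
with $z_{t+1}=z_t/(1-2z_t^2)$, and
$$z_{t+1}-z_t\ge2z_t^3,\qquad z_{t+1}^{-2}\ge z_t^{-2}-4.$$
Start at $z_0=\epsilon^{1/3}$ with $0<\epsilon<1/27$.  By induction,
$z_0\le z_t\le1/3$ for all $t\le(\epsilon^{-2/3}-9)/4$.  For each such
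$t$,
$$\|X(z_{t+1})-X(z_t)\|\ge z_{t+1}-z_t\ge2\epsilon.$$
So at least $(\epsilon^{-2/3}-9)/4$ steps come before the first step of
length at most $\epsilon$.  Appending an identity block gives such a
sequence in $\Ln$ for every $n\ge4$.  The exponent $2/3$ in
Theorem~\ref{thm:converges}(a) is therefore optimal.
\end{example}

We have not tried to optimize the powers of $n$ in
Theorem~\ref{thm:converges}, and their true values remain open.  The
$k$-way elliptopes used for clustering in \cite{clustering} have
additional inequality constraints when $k\ge3$.  Our argument does not
cover them, and it would be interesting to know whether convergence is
always geometric there as well.

\end{document}
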